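# Core Ensembles in Transferable Adversarial Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

A model ensemble attack lets finitely many surrogates stand in for a family of possible targets. Existing theory measures how well they do so on average. We ask whether a finite ensemble can stand in for *every* target, and how large it must be. Consider any compact family of networks whose Frobenius norms have product at most $T$, attacked within radius $\epsilon$. We prove that it contains a *core ensemble* of $\exp(O(\epsilon^2T^2/\gamma^2))$ models. An attack on the core alone is $\gamma$-optimal against the worst model in the whole family. The size is independent of dimension, width, depth and the number of targets, and the result extends the no-dimension Helly theorem to non-convex constraints. The exponential is necessary with one hidden layer: however $N$ surrogates are chosen, optimizing their loss to precision $c\epsilon T/\sqrt{\log N}$ can force a constant transferability error. We also determine the core size for smooth losses. Finally, if the attacker may submit $k$ examples, the worst gap between white-box success and transfer at fixed depth is of exact order $\epsilon T\big(N^{-1/2}+(k+\log N)^{-1/2}\big)$.

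## 1. Introduction

An input crafted to mislead one neural network often misleads others (Szegedy et al., 2013). Attacking several surrogates together is a standard way to strengthen this effect (Liu et al., 2017; Dong et al., 2018).

Yao et al. (2025) give this practice a statistical foundation. They treat the surrogates as a sample from a distribution over models, and bound the *transferability error* by a Rademacher complexity in which models and inputs exchange roles. They trace the error to the inability of a finite ensemble to cover the parameter space. In an appendix, they also suggest quantifying a core subset of models that governs the attack.

Their guarantee concerns one distribution of targets. It does not cover a defender who deliberately deploys the most resistant model available. Covering all models by a net is no remedy, since even a net of linear models grows exponentially with the dimension. This leads to our question: *does every family of norm-bounded networks contain an ensemble of bounded size such that attacking the ensemble is as good as attacking the whole family?*

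For affine losses, a positive answer is a form of the no-dimension Helly theorem (Adiprasito et al., 2020). The inputs that fool a neural network need not form a convex or even a connected set, so that theorem does not apply.

We introduce a *worst-case transferability error*, the notion of a *core ensemble*, and a *Gaussian measure of nonlinearity*. With them we obtain three results.

First, ***core ensembles of dimension-free size exist***. Their worst-case size is quadratic in the linear part of the loss and exponential in its nonlinear part, and we match both factors with a lower bound. The main tool is a dual Sudakov inequality in which the norm may change with the center of the covering ball.

Second, ***an ensemble can be trusted only up to precision $1/\sqrt{\log N}$***. Our attack reaches this precision on the surrogates and on all targets. Optimizing more accurately can be worse than not attacking at all.

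Third, ***several adversarial examples remove the exponential, but only all at once***. Put $n=(\epsilon T/\gamma)^2$. At fixed depth, $O(n)$ surrogates and $O(n)$ examples suffice. With a small constant fraction of $n$ examples, $e^{\Omega(n)}$ surrogates are again necessary.

| Family of losses | Worst-case size of a smallest $\gamma$-core (small $\gamma$) |
|---|---|
| Affine, gradient norm at most $G$ | $\Theta(\epsilon^2G^2/\gamma^2)$ (the known convex case) |
| Smooth, nonlinearity $w$ (Definition 3.3) | $(\epsilon G/\gamma)^2\exp\Theta(\epsilon^2w^2/\gamma)$ |
| ReLU networks, Frobenius product at most $T$ | $\exp\Theta(\epsilon^2T^2/\gamma^2)$ |
| ReLU networks, spectral product at most $T$ | no dimension-free bound |

## 2. Related Work

### 2.1. Attacks against Many Models

Yao et al. (2025) analyze the average loss over a distribution of models. The worst-case objective appears in Perdomo & Singer (2019) and Wang et al. (2021), who attack a given finite set of classifiers. Perdomo & Singer compute randomized attacks by multiplicative weights, in the spirit of the non-convex robust optimization of Chen et al. (2017). Their number of rounds is logarithmic in the number of classifiers, and all classifiers take part. We ask how many classifiers are needed at all, and our bounds hold for infinite families.

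### 2.2. Dimension-free Reduction of Constraints

Adiprasito et al. (2020) prove that if every $N$ members of a finite family of convex sets meet inside a unit ball, then some point is within $1/\sqrt N$ of all members. Ivanov (2024; 2026) extends this to classes of Banach spaces. Coresets for enclosing balls (Bădoiu & Clarkson, 2003) are a related phenomenon. All these results concern convex constraints.

Non-convex constraints are usually handled by repeatedly adding the most violated one (Blankenship & Falk, 1976). The general bounds we know for such methods are exponential in the dimension $d$. They scale as $\gamma^{-d}$, or as $\gamma^{-d/2}$ for generalized cuts under further assumptions (Mutapcic & Boyd, 2009; Turan et al., 2023). To our knowledge, no dimension-free bound was known for neural network constraints.

Our proofs build on several classical ideas:

- The covering lemma combines Talagrand's (1987) convex hull theorem with the potential argument of the perceptron (Novikoff, 1962) and of weak regularity (Frieze & Kannan, 1999).
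- The attack uses online gradient ascent (Zinkevich, 2003), and our measure of nonlinearity is a variant of Eldan's (2018) gradient complexity.
- The upper bound for several examples follows the minimax-and-sampling scheme of Alon & Kleitman (1992), Lipton & Young (1994) and Moran & Yehudayoff (2016).

## 3. Key Definitions: Worst-case Transferability Error, Core Ensemble, and Nonlinearity

Throughout, $c,C>0$ are universal constants, $\|\cdot\|$ is the Euclidean norm, $g$ is a standard Gaussian vector, and logarithms are natural.

### 3.1. Model Ensemble Adversarial Attack

Fix a clean example $(\hat x,y)$ with $\hat x\in\mathbb R^d$. The adversarial region $\mathcal B$ is a closed convex set that contains $\hat x$ and lies within distance $\epsilon$ of it. Our lower bounds use the full ball. Write $\ell_\theta(x)=\ell(f(\theta;x),y)$ for the loss of model $\theta$. The *margin loss* is $-yf(\theta;x)$.

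A *zoo* is a nonempty compact set $\Theta$ of parameter vectors such that $\ell_\theta(x)$ is jointly continuous in $(\theta,x)$. Any finite collection of networks, with any architectures, is a zoo. An *ensemble* is a nonempty finite subset of $\Theta$.

For a distribution $P$ on $\Theta$, Yao et al. (2025) define the population risk and the transferability error as
$$L_P(x)=\mathbb E_{\theta\sim P}\,\ell_\theta(x),\qquad TE_P(x)=\max_{x'\in\mathcal B}L_P(x')-L_P(x).$$

### 3.2. Worst-case Transferability Error

For compact $S\subseteq\Theta$, put
$$L_S(x)=\min_{\theta\in S}\ell_\theta(x),\qquad L_S^*=\max_{x\in\mathcal B}L_S(x).$$
Thus $L_\Theta(x)=\min_PL_P(x)$ is the risk that $x$ guarantees under every distribution of targets. For the margin loss, $L_\Theta(x)>0$ means that $x$ fools every model.

**Definition 3.1 (Worst-case Transferability Error).** $TE_\Theta(x)=L_\Theta^*-L_\Theta(x)$.

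**Definition 3.2 (Core Ensemble).** An ensemble $S\subseteq\Theta$ is a *$\gamma$-core* if $L_S^*\le L_\Theta^*+\gamma$.

If a $\gamma$-core can be fooled with margin greater than $\gamma$, then the entire zoo can be fooled. Conversely, a core certifies, up to $\gamma$, that no better attack on the zoo exists.

### 3.3. Quantifying Nonlinearity

**Definition 3.3 (Regular Zoo).** Let $\beta\in\{1,2\}$. A zoo is *$(G,w,\beta)$-regular* if each $\theta$ has a seminorm $p_\theta$ with $\mathbb E\,p_\theta(g)^2\le w^2$, and vectors $a_{\theta,v}$ with $\|a_{\theta,v}\|\le G$, such that
$$\big|\ell_\theta(x)-\ell_\theta(v)-\langle a_{\theta,v},x-v\rangle\big|\le p_\theta(x-v)^\beta\qquad\text{for all }x,v\in\mathcal B. \tag{1}$$

Different models may have unrelated seminorms, so no shared low-dimensional structure is assumed. Affine losses have $w=0$.

**Lemma 3.4 (Nonlinearity of MLP).** Consider a zoo of networks
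$$f(\theta;x)=W_l\phi_{l-1}\big(\cdots\phi_1(W_1x+b_1)\cdots\big)+b_l .$$

1. If the activations and the loss are 1-Lipschitz, the zoo is $(0,w,1)$-regular with $w=\sup_\theta\|W_1\|_F\prod_{j\ge2}\|W_j\|_{\rm op}$. In particular, it is $(0,T,1)$-regular if every model has $\prod_j\|W_j\|_F\le T$.
2. If $\ell_\theta(x)=h_\theta(W_1x)$, where $\nabla h_\theta$ is $H$-Lipschitz, and $\|\nabla\ell_\theta\|\le G$ on $\mathcal B$, the zoo is $(G,w,2)$-regular with $w^2=\frac H2\sup_\theta\|W_1\|_F^2$.

The proof is in Appendix A.1. Part 1 covers the networks in Lemma 4.2 of Yao et al. (2025).

## 4. Theoretically Cover the Whole Model Space

### 4.1. Upper Bound on the Size of a Core Ensemble

At each input, the most resistant model limits the attacker's gain in some neighborhood. The shape of that neighborhood depends on the model, and hence on the input. We therefore need a covering theorem for neighborhoods of varying shape. Its proof is in Appendix A.2.

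**Lemma 4.1 (Dual Sudakov Inequality with Varying Norms).** Let $X$ be a closed convex subset of the unit ball with $0\in X$. To each $v\in X$ assign an arbitrary seminorm $p_v$ with $\mathbb E\,p_v(g)\le w$. For every $\eta>0$ there is a set $\mathcal C\subseteq X$ with
$$|\mathcal C|\le3\exp(Cw^2/\eta^2)$$
such that each $x\in X$ satisfies $p_v(x-v)\le\eta$ for some $v\in\mathcal C$. The set is built by a deterministic procedure that inspects $p_v$ only for $v\in\mathcal C$.

When all $p_v$ coincide, this is the inequality of Pajor & Tomczak-Jaegermann (1986). Here the map $v\mapsto p_v$ need not even be measurable.

An *attack* maps a set of models, given in white-box form with the data of Definition 3.3, to a point of $\mathcal B$. The following is our main result, proved in Appendix B.

**Theorem 4.2 (Core Ensemble Theorem).** Fix $G,w,\beta$ and $\gamma>0$, and put $\nu=\epsilon^2w^2/\gamma^{2/\beta}$. There is a deterministic attack $\mathcal A_\gamma$ with the following property. Every $(G,w,\beta)$-regular zoo $\Theta$ contains an ensemble $S$ with
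$$|S|\le C\Big(1+\frac{\epsilon^2G^2}{\gamma^2}\Big)e^{C\nu} \tag{2}$$
such that $x^\circ=\mathcal A_\gamma(S)$ satisfies
$$L_\Theta(x^\circ)=L_S(x^\circ)\ \ge\ L_S^*-\gamma\ \ge\ L_\Theta^*-\gamma. \tag{3}$$
In particular, $S$ is a $\gamma$-core and $TE_\Theta(x^\circ)\le\gamma$. Moreover, $\mathcal A_\gamma(S')=x^\circ$ for every ensemble $S'$ with $S\subseteq S'\subseteq\Theta$.

The equality in (3) says that no unseen model resists $x^\circ$ better than the most resistant surrogate does. For the networks of Lemma 3.4(1), the bound (2) is $C\exp(C\epsilon^2T^2/\gamma^2)$.

*Remark 1.* The core is found by asking which model in the zoo has the smallest loss at a given input. The number of such queries also satisfies (2).

*Remark 2.* The theorem also controls the original transferability error uniformly in $P$. Put $\bar\ell_\theta=\ell_\theta-\max_{\mathcal B}\ell_\theta$. Since $\max\mathbb E\le\mathbb E\max$, with equality for point masses, $\sup_PTE_P(x)=-\min_\theta\bar\ell_\theta(x)$. The shift preserves (1), so an ensemble of size (2) yields a point $x^\circ$ with
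$$\sup_PTE_P(x^\circ)\le\min_{x\in\mathcal B}\sup_PTE_P(x)+\gamma .$$

*Remark 3 (a non-convex Helly theorem).* Consider finitely many sets $K_i=\{x:\Pi_ix\in E_i\}$, where $\Pi_i$ is an orthogonal projection of rank at most $r$ and $E_i$ is an *arbitrary* nonempty closed subset of its range. The losses $-\operatorname{dist}(x,K_i)$ are $(0,\sqrt r,1)$-regular. Hence, if every subfamily of at most $Ce^{Cr/\gamma^2}$ sets meets inside the unit ball, some point is within distance $\gamma$ of all the sets.

### 4.2. Lower Bounds and Overfitting

Both factors in (2) are necessary, and they do multiply.

**Theorem 4.3 (Optimality of the Core Size).** Let $\beta\in\{1,2\}$, $w\ge0$ and $0<\gamma\le\epsilon G/48$. There is a $(G,w,\beta)$-regular zoo in which every $\gamma$-core has at least $c(\epsilon G/\gamma)^2e^{c\nu}$ members.

For ReLU networks, an ensemble that is too small does more than overestimate $L_\Theta^*$. It misleads every accurate optimizer.

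**Theorem 4.4 (Overfitting under Every Choice of Surrogates).** For all $N\ge1$ and $\epsilon,T>0$, there is a zoo of bias-free one-hidden-layer ReLU networks, with $\|W_1\|_F\|W_2\|_F\le T$ and the margin loss, for which the following holds. Let $S$ be any ensemble of at most $N$ models, and let $F$ be any function with $\min_{\theta\in S}\ell_\theta\le F\le\max_{\theta\in S}\ell_\theta$ on $\mathcal B$. Then for every $x\in\mathcal B$,
$$F(x)\ge\sup_{\mathcal B}F-\frac{\epsilon T}{400\sqrt{\log(eN)}}\quad\Longrightarrow\quad L_\Theta(x)\le L_\Theta(\hat x)-\frac{\epsilon T}{7}.$$
In particular, every such $x$ has $TE_\Theta(x)\ge\epsilon T/7$.

The proofs are in Appendix C. The objective $F$ may be the smallest loss, the average loss used by Yao et al. (2025), or any weighted average.

**The precision of an ensemble.** Suppose that an attack on Frobenius-bounded networks must be $\gamma$-optimal both for its own $N$ surrogates and for the zoo, and that the surrogates are chosen as well as possible. The smallest $\gamma$ achievable for all zoos is
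$$\Theta\big(\epsilon T/\sqrt{\log(eN)}\big).$$
Theorem 4.4 gives the lower bound. Theorem 4.2 gives the upper bound, except for bounded $N$, where returning $\hat x$ suffices.

### 4.3. The Trade-off between Surrogates and Adversarial Examples

Now let the attacker submit $k$ examples and keep the best one for each target. Define
$$U_N=\inf_{1\le|S|\le N}L_S^*,\qquad V_k=\max_{x_1,\dots,x_k\in\mathcal B}\ \min_{\theta\in\Theta}\ \max_{j\le k}\ell_\theta(x_j).$$
Here $U_N$ is the loss attainable in the white box against any $N$ models, and $V_k$ is the loss attainable against all models with $k$ examples.

Let $\Delta_l(N,k)$ be the supremum of $U_N-V_k$ over all dimensions, all clean examples, and all zoos of real-valued ReLU networks of depth at most $l$ with $\prod_j\|W_j\|_F\le T$. The loss is the margin loss and the region is the full ball.

**Theorem 4.5 (Surrogates versus Examples).** For all $l\ge2$ and $N,k\ge1$,
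$$c\,\epsilon T\rho\ \le\ \Delta_l(N,k)\ \le\ C2^l\epsilon T\rho,\qquad\text{where }\rho=\frac1{\sqrt N}+\frac1{\sqrt{k+\log N}}.$$

The proof is in Appendix D. In the second term of $\rho$, one more adversarial example is worth as much as multiplying the ensemble size by a constant.

**Generalization and transferability.** Yao et al. (2025) emphasize the analogy between these two notions. In Theorem 4.5 they enter the same inequality. The proof bounds $U_N-V_k$ by their ensemble Rademacher complexity on $N$ models plus the ordinary Rademacher complexity on $k$ inputs. For $k=1$ that bound is vacuous, and the decay in $\log N$ comes from Theorem 4.2.

## 5. Conclusion

An ensemble of dimension-free size can stand in for an entire zoo of norm-bounded networks. We determined the necessary size up to constants in the exponent, and showed that nonlinearity is what makes it exponential. We also found the exact order of the trade-off with the number of adversarial examples at fixed depth.

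The results are worst-case statements, and we report no experiments. The core depends on the clean example, and finding it requires query access to the zoo. We have not optimized the depth factor in Theorem 4.5.

## Impact Statement

This work is theoretical. A core ensemble supports a transferable attack, but it also gives a defender a finite certificate that no single perturbation defeats a whole collection of models.

## References

Adiprasito, K., Bárány, I., Mustafa, N. H., and Terpai, T. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete Comput. Geom.*, 2020.

Alon, N. and Kleitman, D. J. Piercing convex sets and the Hadwiger–Debrunner $(p,q)$-problem. *Adv. Math.*, 1992.

Bădoiu, M. and Clarkson, K. L. Smaller core-sets for balls. *SODA*, 2003.

Blankenship, J. W. and Falk, J. E. Infinitely constrained optimization problems. *J. Optim. Theory Appl.*, 1976.

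Chen, R. S., Lucier, B., Singer, Y., and Syrgkanis, V. Robust optimization for non-convex objectives. *NeurIPS*, 2017.

Dong, Y., et al. Boosting adversarial attacks with momentum. *CVPR*, 2018.

Eldan, R. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.*, 2018.

Frieze, A. and Kannan, R. Quick approximation to matrices and applications. *Combinatorica*, 1999.

Ivanov, G. No-dimensional Helly's theorem in uniformly convex Banach spaces. arXiv:2409.05744, 2024.

Ivanov, G. On Banach spaces with the Helly approximation property. arXiv:2603.22743, 2026.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Lipton, R. J. and Young, N. E. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.

Liu, Y., Chen, X., Liu, C., and Song, D. Delving into transferable adversarial examples and black-box attacks. *ICLR*, 2017.

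Maurer, A. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

Moran, S. and Yehudayoff, A. Sample compression schemes for VC classes. *J. ACM*, 2016.

Mutapcic, A. and Boyd, S. Cutting-set methods for robust convex optimization with pessimizing oracles. *Optim. Methods Softw.*, 2009.

Neyshabur, B., Tomioka, R., and Srebro, N. Norm-based capacity control in neural networks. *COLT*, 2015.

Novikoff, A. B. J. On convergence proofs on perceptrons. *Symp. Math. Theory of Automata*, 1962.

Pajor, A. and Tomczak-Jaegermann, N. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. AMS*, 1986.

Perdomo, J. C. and Singer, Y. Robust attacks against multiple classifiers. arXiv:1906.02816, 2019.

Szegedy, C., et al. Intriguing properties of neural networks. arXiv:1312.6199, 2013.

Talagrand, M. Regularity of Gaussian processes. *Acta Math.*, 1987. See also *The Generic Chaining*, Springer, 2005, Section 2.1.

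Turan, E. M., Jäschke, J., and Kannan, R. Bounding-focused discretization methods for the global optimization of nonconvex semi-infinite programs. arXiv:2303.00219, 2023.

Wang, J., et al. Adversarial attack generation empowered by min-max optimization. *NeurIPS*, 2021.

Yao, W., Zhang, Z., Tang, H., and Liu, Y. Understanding model ensemble in transferable adversarial attack. *ICML*, 2025. arXiv:2410.06851.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A. Proofs of the Lemmas

Every seminorm $p$ on $\mathbb R^d$ has the form $p(\delta)=\max_{a\in E}\langle a,\delta\rangle$ for a compact symmetric convex set $E$. For $a\in E$ we have $\|a\|^2=\mathbb E\langle a,g\rangle^2\le\mathbb E\,p(g)^2$. Hence the seminorms in Definition 3.3 are $w$-Lipschitz.

We write $\Pi_X$ for the Euclidean projection onto a closed convex set $X$. It does not increase the distance to any point of $X$.

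### A.1. Proof of Lemma 3.4

For every matrix $A$, $\mathbb E\|Ag\|^2=\|A\|_F^2$. In part 1, take $a_{\theta,v}=0$ and $p_\theta(\delta)=\|W_1\delta\|\prod_{j\ge2}\|W_j\|_{\rm op}$. Then (1) follows by composing Lipschitz bounds. In part 2, take $a_{\theta,v}=\nabla\ell_\theta(v)$ and $p_\theta(\delta)=\sqrt{H/2}\,\|W_1\delta\|$. Then (1) is Taylor's inequality for $h_\theta$. ∎

### A.2. Proof of Lemma 4.1

If $w=0$, take $\mathcal C=\{0\}$. Otherwise we use the following theorem.

**Theorem A.1 (Talagrand, 1987).** There is a universal constant $K$ such that every bounded set $E\subset\mathbb R^d$ containing $0$ lies in the closed convex hull of $0$ and a sequence $t_1,t_2,\ldots$ satisfying
$$\|t_j\|\sqrt{\log(j+1)}\le K\,\mathbb E\sup_{a\in E}\langle a,g\rangle .$$

Put $h=\eta/(Kw)$ and $\lambda_j=h\sqrt{\log(j+1)}$. Apply the theorem to the set representing $p_v$, and let $u_j^v=t_j\sqrt{\log(j+1)}/(Kw)$. Then $\|u_j^v\|\le1$, and
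$$p_v(\delta)>\eta\quad\Longrightarrow\quad\langle u_j^v,\delta\rangle>\lambda_j\ \text{ for some }j. \tag{4}$$
Fix one such sequence for each seminorm, once and for all.

**Construction.** For a finite word $\omega=(j_1,\dots,j_n)$ of positive integers, put $M(\omega)=\prod_i(j_i+1)$. Call $\omega$ *admissible* if $M(\omega)\le e^{1/h^2}$. Prefixes of admissible words are admissible, so we may define recursively
$$v_\emptyset=0,\qquad v_{\omega j}=\Pi_X\big(v_\omega+\lambda_ju_j^{v_\omega}\big).$$
Let $\mathcal C$ consist of the points $v_\omega$ with $\omega$ admissible. Only the seminorms at these points are inspected.

**Size.** Since $\sum_{j\ge1}(j+1)^{-2}=\pi^2/6-1<2/3$, the number of admissible words is at most
$$\sum_\omega\frac{e^{2/h^2}}{M(\omega)^2}\le e^{2/h^2}\sum_{n\ge0}(2/3)^n=3\exp(2K^2w^2/\eta^2).$$

**Covering.** Fix $x\in X$. We extend a word one letter at a time while maintaining
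$$\|x-v_\omega\|^2\le1-h^2\log M(\omega). \tag{5}$$
This holds for the empty word. If $p_{v_\omega}(x-v_\omega)\le\eta$, stop. Otherwise (4) gives $j$ with $\langle u_j^{v_\omega},x-v_\omega\rangle>\lambda_j$. Therefore
$$\|x-v_\omega-\lambda_ju_j^{v_\omega}\|^2\le\|x-v_\omega\|^2-\lambda_j^2\le1-h^2\log M(\omega j).$$
The left side is nonnegative, so $\omega j$ is admissible. Projecting onto $X$ gives (5) for $\omega j$. There are finitely many admissible words, so the process stops, and it stops at a point of $\mathcal C$ that covers $x$. ∎

*Remark.* For Lemma 3.4's networks, Appendix B only uses seminorms $\|A\delta\|$ with $\|A\|_F\le w$. For these, (4) has an elementary and explicit proof with $K=3$. Let $s_1\ge\dots\ge s_d$ be the singular values of $A$, let $s_{d+1}=0$, and let $\Pi_r$ project onto the top $r$ right singular vectors. Then
$$\|A\delta\|^2=\sum_r(s_r^2-s_{r+1}^2)\|\Pi_r\delta\|^2\le w^2\max_r\|\Pi_r\delta\|^2/r .$$
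List, in order of $r$, a $1/2$-net of size at most $5^r$ of the unit sphere in the range of $\Pi_r$. A vector of the $r$-th net has an index $j$ with $j+1\le6^r$, and some vector of that net has inner product at least $\|\Pi_r\delta\|/2$ with $\delta$. This gives (4), because $2\sqrt{\log6}<3$.

## Appendix B. Proof of Theorem 4.2

Translate and rescale so that $\hat x=0$ and $\epsilon=1$. This replaces $G,w$ by $\epsilon G,\epsilon w$. Put
$$\Lambda=G+4w^\beta+\gamma,\qquad m=\lceil4\Lambda^2/\gamma^2\rceil,\qquad\tau=\frac1{\Lambda\sqrt m},\qquad\eta=(\gamma/4)^{1/\beta}.$$

We describe the attack when its input is $\Theta$. It accesses its input only through *queries*. A query at $x$ returns the lexicographically smallest minimizer of $\theta\mapsto\ell_\theta(x)$, which exists by compactness.

**Step 1: concave minorants.** For $\theta\in\Theta$ and $v\in\mathcal B$, define the concave function
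$$q_{\theta,v}(x)=\ell_\theta(v)+\langle a_{\theta,v},x-v\rangle-p_\theta(x-v)^\beta .$$
By (1), for $x\in\mathcal B$,
$$q_{\theta,v}(x)\le\ell_\theta(x)\le q_{\theta,v}(x)+2p_\theta(x-v)^\beta. \tag{6}$$
The seminorm $p_\theta$ is $w$-Lipschitz, and $p_\theta(x-v)\le2w$ on $\mathcal B$. Thus the supergradients of $q_{\theta,v}$ at points of $\mathcal B$ have norm at most $G+4w^\beta\le\Lambda$.

**Step 2: a small ensemble for one center.** Fix $v\in\mathcal B$ and set $x_1=0$. For $i=1,\dots,m$, query $x_i$ and call the answer $\theta_i$. Put $q_i=q_{\theta_i,v}$, let $\zeta_i$ be the supergradient of $q_i$ at $x_i$ of least norm, and set $x_{i+1}=\Pi_{\mathcal B}(x_i+\tau\zeta_i)$.

For every $x\in\mathcal B$,
$$q_i(x)-q_i(x_i)\le\langle\zeta_i,x-x_i\rangle\le\frac{\|x-x_i\|^2-\|x-x_{i+1}\|^2}{2\tau}+\frac{\tau\Lambda^2}{2}.$$
The average of the right side over $i$ is at most $\Lambda/\sqrt m\le\gamma/2$. Also, $q_i(x_i)\le\ell_{\theta_i}(x_i)=L_\Theta(x_i)$.

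Define the seminorm $p_v=\big(\frac1m\sum_ip_{\theta_i}^2\big)^{1/2}$. By Jensen's inequality, $\mathbb E\,p_v(g)\le w$ and $\frac1m\sum_ip_{\theta_i}^\beta\le p_v^\beta$. Together with (6), this gives
$$\frac1m\sum_{i=1}^m\ell_{\theta_i}(x)\le\max_{i\le m}L_\Theta(x_i)+\frac\gamma2+2p_v(x-v)^\beta\qquad\text{for all }x\in\mathcal B. \tag{7}$$

**Step 3: choosing the centers.** Run the procedure of Lemma 4.1 with $X=\mathcal B$, radius $\eta$ and the seminorms $p_v$. Whenever it inspects $p_v$, compute that seminorm by Step 2. This takes at most $m|\mathcal C|$ queries.

The attack outputs the queried point $x^\circ$ whose returned loss is largest, taking the first in case of ties. Let $S$ be the set of all returned models.

For any $x\in\mathcal B$, choose $v\in\mathcal C$ with $p_v(x-v)\le\eta$. The models in (7) belong to $S$, so
$$L_S(x)\le L_\Theta(x^\circ)+\frac\gamma2+2\eta^\beta=L_\Theta(x^\circ)+\gamma .$$
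The answer to the query $x^\circ$ belongs to $S$, so $L_S(x^\circ)=L_\Theta(x^\circ)$. Since $L_S^*\ge L_\Theta^*$, this proves (3).

**Step 4: the attack needs only $S$.** Let $S\subseteq S'\subseteq\Theta$. At each point queried above, the answer from $\Theta$ belongs to $S'$. It is therefore also the lexicographically smallest minimizer in $S'$. By induction on the number of queries, the runs on $S'$ and on $\Theta$ are identical. Hence $\mathcal A_\gamma(S')=x^\circ$.

**Step 5: size.** We have $w^2/\eta^2\le16\nu$, so $|\mathcal C|\le3e^{C\nu}$. Also $w^{2\beta}/\gamma^2=\nu^\beta\le e^\nu$, so $m\le C(1+G^2/\gamma^2)e^\nu$. Now $|S|\le m|\mathcal C|$ gives (2). ∎

## Appendix C. Proofs of the Lower Bounds

We take $\hat x=0$ and, by scaling, $\epsilon=1$. For networks we also take $T=1$ and $y=-1$, so that the margin loss equals $f$. Adding a common output bias would make every model classify $\hat x$ correctly without changing any difference of losses.

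Let $\phi$ be the ReLU. A function $\sum_ic_i\phi(\langle n_i,x\rangle)$ with unit vectors $n_i$ is a network with
$$\|W_1\|_F\|W_2\|_F=\sum_i|c_i|. \tag{8}$$
Indeed, use the rows $\sqrt{|c_i|}\,n_i$ and the output weights $\operatorname{sign}(c_i)\sqrt{|c_i|}$.

We also use Hoeffding's inequality: if $\xi$ is uniform on $\{\pm1\}^D$ and $\|s\|\le1$, then $\Pr(\langle s,\xi\rangle>t)\le e^{-t^2/2}$ for $t\ge0$.

### C.1. Proof of Theorem 4.3

Put $b=8\gamma$, $D=\lfloor w^2/b^{2/\beta}\rfloor$ and $J=\lceil G^2/\gamma^2\rceil$. On inputs $(u,z)\in\mathbb R^D\times\mathbb R^J$, consider the zoo
$$\ell_{s,j}(u,z)=b\big(\|u\|^\beta-\langle s,u\rangle\big)+\frac G2z_j,\qquad\|s\|\le1,\quad1\le j\le J .$$

**Regularity.** Use $p(u,z)=b^{1/\beta}\|u\|$, which has $\mathbb E\,p(g)^2=b^{2/\beta}D\le w^2$. At the center $(u_0,z_0)$, use $a=(-bs,\frac G2e_j)$ if $\beta=1$ and $a=(2bu_0-bs,\frac G2e_j)$ if $\beta=2$. Then (1) holds, and $\|a\|\le3b+G/2\le G$.

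**The zoo.** Minimizing over $s$ and $j$ gives, on the unit ball,
$$L_\Theta(u,z)\le b\big(\|u\|^\beta-\|u\|\big)+\frac G{2\sqrt J}\le\frac\gamma2 .$$

**An ensemble.** Suppose that $|S|\le\frac{G^2}{8b^2}e^{D/16}$. If $D\ge1$, take $u=\xi/\sqrt{2D}$, and call $(s,j)\in S$ *bad* if $\langle s,u\rangle>1/4$. Each model is bad with probability at most $e^{-D/16}$. So for some $\xi$ there are at most $G^2/(8b^2)$ bad models. If $D=0$, call every model bad, and the same bound holds.

Set $z_j=2b/G$ if $j$ occurs in a bad model, and $z_j=0$ otherwise. Then $\|u\|^2\le1/2$ and $\|z\|^2\le1/2$, so $(u,z)\in\mathcal B$. A model that is not bad has loss at least $b(\frac12-\frac14)$. A bad model has loss at least $b(\frac12-\frac1{\sqrt2})+b>b/4$.

Thus $L_S^*\ge2\gamma>L_\Theta^*+\gamma$, and $S$ is not a $\gamma$-core. Finally, $D\ge\nu/64-1$. ∎

### C.2. Proof of Theorem 4.4

Let $D=\lceil21\log(eN)\rceil$, so that $21\le D\le22\log(eN)$. On inputs $(t,u)\in\mathbb R\times\mathbb R^D$, consider the zoo
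$$f_s(t,u)=\frac{\|u\|_1}{4D}-\frac12\,\phi\Big(\frac{12\langle s,u\rangle-5t}{13}\Big),\qquad\|s\|=1 .$$
Since $|u_i|=\phi(u_i)+\phi(-u_i)$, equation (8) gives Frobenius product $1$. Also $L_\Theta(0)=0$.

Fix $S$ with $|S|\le N$. Since $Ne^{-25D/512}<1$, some $\xi\in\{\pm1\}^D$ satisfies $\langle s,\xi\rangle\le\frac5{16}\sqrt D$ for all $s\in S$. At the unit vector $\big(\frac35,\frac{4\xi}{5\sqrt D}\big)$, the second term of every surrogate vanishes. Hence $\sup F\ge\frac1{5\sqrt D}$.

The tolerance in the theorem is at most $\frac1{80\sqrt D}$. So any $x=(t,u)$ satisfying the hypothesis has
$$\frac3{16\sqrt D}\le F(x)\le\frac{\|u\|_1}{4D}\le\frac{\|u\|}{4\sqrt D}.$$
It follows that $\|u\|\ge3/4$ and $|t|\le\sqrt7/4<0.7$. The target $s=u/\|u\|$ then gives
$$L_\Theta(x)\le\frac1{4\sqrt{21}}-\frac{9-3.5}{26}<-\frac17 .\qquad∎$$

## Appendix D. Proof of Theorem 4.5

Absorb $\hat x$ into the first bias and rescale, so that $\hat x=0$ and $\epsilon=T=1$. The variables $\sigma_i$ and $\sigma_{ij}$ are independent uniform signs.

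### D.1. Upper Bound

Define the largest ensemble Rademacher complexity and the largest ordinary one:
$$\mathcal R_N=\sup_{\theta_1,\dots,\theta_N}\mathbb E\sup_{x\in\mathcal B}\frac1N\sum_i\sigma_i\ell_{\theta_i}(x),\qquad\mathcal R_k'=\sup_{x_1,\dots,x_k}\mathbb E\sup_{\theta\in\Theta}\frac1k\sum_i\sigma_i\ell_\theta(x_i).$$

**Step 1: minimax and sampling.** Draw $N$ models independently from any $P$. A minimum is at most an average, so symmetrization gives
$$U_N\le\mathbb E\max_x\frac1N\sum_i\ell_{\theta_i}(x)\le\max_xL_P(x)+2\mathcal R_N .$$
By the minimax theorem for continuous payoffs on compact metric spaces, there is a distribution $Q$ on $\mathcal B$ with $\mathbb E_{x\sim Q}\,\ell_\theta(x)\ge U_N-2\mathcal R_N$ for every $\theta$. Draw $x_1,\dots,x_k$ independently from $Q$. A second symmetrization gives
$$V_k\ge\mathbb E\min_\theta\frac1k\sum_i\ell_\theta(x_i)\ge U_N-2\mathcal R_N-2\mathcal R_k'. \tag{9}$$

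**Step 2: the ensemble complexity.** Maurer's (2016) inequality states that if real functions $\psi_i$ and vector-valued functions $\varphi_i$ on a countable set satisfy $|\psi_i(x)-\psi_i(x')|\le\|\varphi_i(x)-\varphi_i(x')\|$, then
$$\mathbb E\sup_x\sum_i\sigma_i\psi_i(x)\le\sqrt2\,\mathbb E\sup_x\sum_{i,j}\sigma_{ij}\varphi_i(x)_j .$$
By Appendix A.1, it applies on a countable dense subset of $\mathcal B$ with $\psi_i=\ell_{\theta_i}$ and $\varphi_i(x)=A_ix$, where $\|A_i\|_F\le1$. The right side is at most $\sqrt2\,(\sum_i\|A_i\|_F^2)^{1/2}$. Hence $\mathcal R_N\le\sqrt{2/N}$.

**Step 3: the ordinary complexity.** We peel layers as in Neyshabur et al. (2015), keeping track of biases. On the unit ball, let $\mathcal H_1=\{\langle a,\cdot\rangle:\|a\|\le1\}$, and let $\mathcal H_{j+1}$ be the symmetric convex hull of
$$\{\phi(h+b)-\phi(b):h\in\mathcal H_j,\ b\in\mathbb R\}.$$
All these functions are bounded by $1$, so restricting to $|b|\le1$ does not change the set. Taking $b=1$ shows that $\mathcal H_j\subseteq\mathcal H_{j+1}$.

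For a given network, let $\pi^{(1)}$ be the vector of row norms of $W_1$, and let $\pi^{(j+1)}=|W_{j+1}|\pi^{(j)}$, with entrywise absolute values. By induction and the homogeneity of $\phi$, the pre-activation of unit $i$ in layer $j$, minus its value at $0$, lies in $\pi_i^{(j)}\mathcal H_j$. Since $\|\pi^{(j)}\|\le\prod_{i\le j}\|W_i\|_F$, we get $\ell_\theta-\ell_\theta(0)\in\mathcal H_l$.

The deviations $\mathbb E_Q\ell_\theta-\frac1k\sum_i\ell_\theta(x_i)$ do not change when $\ell_\theta(0)$ is subtracted from $\ell_\theta$. So (9) also holds with $\mathcal R_k'$ computed from these centered losses, and we use that version.

Fix $x_1,\dots,x_k$ and put $R_j=\mathbb E\sup_{h\in\mathcal H_j}|\sum_i\sigma_ih(x_i)|$. Then $R_1\le\sqrt k$. By the contraction principle, applying a 1-Lipschitz function that vanishes at zero at most doubles such an average (Ledoux & Talagrand, 1991, Theorem 4.12). Therefore
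$$R_{j+1}\le2(R_j+\sqrt k)+\sqrt k,$$
which gives $R_l\le2^{l+1}\sqrt k$. By (9),
$$U_N-V_k\le\frac{2\sqrt2}{\sqrt N}+\frac{2^{l+2}}{\sqrt k}. \tag{10}$$

**Step 4: combination.** Theorem 4.2 and Lemma 3.4 give
$$U_N-V_k\le U_N-L_\Theta^*\le C/\sqrt{\log(eN)}. \tag{11}$$
For bounded $N$, (11) follows instead by choosing the single model with the smallest loss at $0$, since the losses are 1-Lipschitz. Use (10) when $k\ge\log N$, and (11) otherwise.

### D.2. Lower Bound

**The term $N^{-1/2}$.** Take the linear models $\ell_j(x)=\langle e_j,x\rangle$ for $j\le d$. Spreading the perturbation evenly over the coordinates of an ensemble shows that $U_N\ge N^{-1/2}$. If $k$ points give every model a loss of at least $t>0$, then summing their squared coordinates yields $dt^2\le k$. Thus $V_k\le\sqrt{k/d}$. Letting $d\to\infty$ gives $\Delta_l(N,k)\ge N^{-1/2}$.

**The term $(k+\log N)^{-1/2}$.** Let $r=k+\lceil23\log(2N)\rceil$. On $\mathbb R^{2r}$, take the zoo
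$$f_O(x)=\frac{\|Ox\|_1}{2r},\qquad O\in\mathbb R^{r\times2r},\quad OO^\top=I_r .$$
By (8), each model has Frobenius product $1$. Any $k\le r$ points lie in the kernel of some $O$, so $V_k=0$.

For fixed $O$, the function $g\mapsto\|Og\|_1$ is $\sqrt r$-Lipschitz and has mean $r\sqrt{2/\pi}$. Gaussian concentration gives
$$\Pr\big(\|Og\|_1<r/2\big)\le\exp\Big(-\tfrac12\big(\sqrt{2/\pi}-\tfrac12\big)^2r\Big)\le e^{-r/23}.$$
Markov's inequality gives $\Pr(\|g\|^2>4r)\le1/2$, and $Ne^{-r/23}<1/2$. So for any $N$ models there is a $g$ avoiding all these events. The point $x=g/(2\sqrt r)$ lies in $\mathcal B$ and gives each of the $N$ models a loss of at least $1/(8\sqrt r)$. Hence
$$\Delta_l(N,k)\ge\frac1{8\sqrt r}\ge\frac c{\sqrt{k+\log N}}.$$
The larger of the two lower bounds is at least $c\rho$. ∎

## Appendix E. Further Discussion

**Spectral norms do not suffice.** Multiply the networks $f_O$ of Appendix D.2 by $\sqrt r$. Their first layer consists of the rows of $O$ and $-O$, and has spectral norm $\sqrt2$. Their output layer now has norm $1/\sqrt2$, so the spectral product is $1$. We still have $L_\Theta^*=0$, while $L_S^*\ge1/8$ whenever $|S|<\frac12e^{r/23}$. For $\gamma<1/8$, every $\gamma$-core is therefore exponentially large in the dimension.

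**The region cannot be arbitrary.** Theorem 4.2 allows non-convex losses, but it needs a convex region. Replace $\mathcal B$ by the unit sphere, and take the linear losses $\langle s,x\rangle$ with $\|s\|=1$. Then $L_\Theta^*=-1$. Any $d-1$ of these losses have a common zero on the sphere, so for $\gamma<1$ every $\gamma$-core has at least $d$ members.
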